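# Scale Everything at Once: Dimension-Free Minimax Regret for Multi-Product Pricing from Revealed Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices for $n$ products, observes what each buyer purchases, and wants to maximize revenue without a parametric demand model. Existing regret bounds for this problem grow with $n$, because the revenue gradient is estimated by exploring all $n$ price directions. We show that one direction suffices when buyers maximize quasi-linear utility: all prices, or all sales targets, are multiplied by a common factor. This gives regret bounds with no explicit dependence on $n$, and we prove that they are optimal up to logarithms among such bounds. Over $T$ rounds, the minimax regret is $T^{3/4}$ for concave revenue, $T^{2/3}$ if the revenue is also smooth or strongly concave, and $\sqrt T$ if it is both. The rates hold for concavity in prices and for concavity in demand rates, the latter also under inventory constraints. Without utility maximization, the regret is $\Omega(\min\{T,n\sqrt T\})$ even for affine demand.

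## 1 Introduction

We study the multi-product pricing problem

$$\max_{p\in P}\ \mathbb E\langle p,x\rangle\qquad \text{s.t.}\qquad x\in\arg\max_{x'\in X}\ V(x')-\langle p,x'\rangle, \tag{1}$$

where $P\subset\mathbb R^n$ is a known compact convex set of prices. The buyer's valuation $V$ and compact choice set $X\subset\mathbb R^n_+$ are random, with an unknown law. Goods may be indivisible, and $V$ need not be concave. In each of $T$ rounds, the seller posts $p_t$, an independent buyer arrives, and the seller observes only the purchased bundle $x_t$.

Problem (1) covers pricing under additive random utility models with a common price coefficient. It is also the basic example of learning in a Stackelberg game from revealed preferences [23]. With inventory constraints, it is a case of blind network revenue management [4].

The central difficulty is the number of products. The basic nonparametric policy of Besbes and Zeevi [4] has regret $\tilde O(T^{(n+2)/(n+3)})$. For well-conditioned demand with smooth and strongly concave revenue, Miao and Wang obtained $\tilde O(n^{3.5}\sqrt T)$ [19] and then $\tilde O(n^{3.25}\sqrt T)$ [20]. The query bounds of Roth, Ullman and Wu [23] are polynomial in $n$. Mueller, Syrgkanis and Taddy [21] remove $n$, but for linear demand of low rank. These results leave open whether nonparametric pricing must pay for its dimension, and what the best regret is if it need not.

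We answer both questions for utility-maximizing buyers. Our contributions are as follows. **1)** We give two gradient methods, one for each standard notion of concavity, that explore only along the ray through the current point. **2)** We determine the dimension-free minimax regret up to logarithms, as a function of the horizon, the noise level, the curvature and the smoothness. The extreme cases are:

| | concave | strongly concave |
|---|---|---|
| Lipschitz revenue | $T^{3/4}$ | $T^{2/3}$ |
| smooth revenue | $T^{2/3}$ | $T^{1/2}$ |

**3)** We show that utility maximization is responsible for the gain. If it is dropped and all other assumptions are kept, the last entry becomes $\Omega(\min\{T,n\sqrt T\})$.

## 2 Background

Let $D(p)$ be the mean purchase at price $p$, and let $R(p)=\langle p,D(p)\rangle$ be the mean revenue. There are two established ways to optimize it.

**Search over prices.** If $R$ is concave, one can apply bandit convex optimization [11]. Writing $\nabla D$ for the Jacobian, we have
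$$\nabla R(p)=D(p)+\nabla D(p)^\top p .$$
A price change in direction $h$ reveals $\nabla D(p)h$, whereas the gradient involves the transpose. For a general demand function this takes $n$ directions, or one random direction at the cost of a larger variance.

**Search over demand rates.** In many models, including logit demand, revenue is concave in the demand rate but not in the price. Inventory constraints are also linear in the demand rate [12]. One can therefore choose a target rate, adjust prices until it is met, and optimize the target in an outer loop [23]. That outer loop is a zeroth-order method, so it again pays for the dimension.

## 3 Method

**Value functions.** Let $W(p)=\mathbb E\max_{x\in X}\{V(x)-\langle p,x\rangle\}$, which we assume finite. A buyer facing $p'$ can keep the bundle chosen at $p$, so
$$W(p')\ge W(p)-\langle D(p),p'-p\rangle .$$
We treat the two searches together, using a convex set $Z$, a map $F$ and a value function $u$.

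* In *price coordinates*, $Z=P$, $F=D$ and $u=-W$.
* In *demand coordinates*, $Z$ is a convex subset of $D(P)$, $F=\pi:=D^{-1}$, and $u(y)=\min_{p\in P}\{W(p)+\langle p,y\rangle\}$.

The inverse exists by Assumption 2 below. By the inequality for $W$, the minimum defining $u(y)$ is attained at $\pi(y)$. Hence, in both cases, the mean revenue at $z\in Z$ is $r(z)=\langle z,F(z)\rangle$, and
$$u(z')\le u(z)+\langle F(z),z'-z\rangle\qquad\text{for all } z,z'\in Z. \tag{2}$$

We replace $r$ by a difference of two values of $u$:
$$r_\alpha(z)=\frac{u((1+\alpha)z)-u((1-\alpha)z)}{2\alpha}=\frac1{2\alpha}\int_{1-\alpha}^{1+\alpha}\frac{r(sz)}{s}\,ds. \tag{3}$$
The integral shows that $r_\alpha$ inherits concavity from $r$. The difference shows that its gradient is
$$G_\alpha(z)=\frac{(1+\alpha)F((1+\alpha)z)-(1-\alpha)F((1-\alpha)z)}{2\alpha}. \tag{4}$$
The seller never observes $u$, but (4) requires only two values of $F$, whatever $n$ is. For differentiable demand, this reflects the symmetry $\nabla D^\top p=\nabla D\,p$.

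In price coordinates, a purchase is an unbiased estimate of $F$. This gives our first method.

> **Algorithm 1: Scaling prices**
>
> **Input:** $z_1\in C$, where $C$ is the search set of Assumption 4; scale $\alpha$; step sizes $\gamma_t$.
>
> **For** round $t=1,2,\dots$:
> 1. Draw a uniform sign $s_t$, post $p_t=(1+s_t\alpha)z_t$, and observe $x_t$.
> 2. Set $g_t=s_t(1+s_t\alpha)x_t/\alpha$ and $z_{t+1}=\Pi_C(z_t+\gamma_tg_t)$.

Here $\Pi$ denotes Euclidean projection.

**Estimating the inverse demand.** In demand coordinates, $F(y)$ is the price that induces the rate $y$. As in [23, 24], we approach it by raising the prices of over-demanded products. Starting from a fixed $q_1\in P$, post $q_i$, observe the purchase $x_i$, and set
$$q_{i+1}=\Pi_P\Big(q_i+\frac{M}{i+1}(x_i-y)\Big), \tag{5}$$
where $M$ is the constant of Section 4.1.

The last iterate is biased, and (4) amplifies its bias by $1/\alpha$. We reduce the bias with a randomized run length [2, 5]. Given integers $\tau$ and $J$, draw $\ell\in\{1,\dots,J\}$ with probabilities $w_j=2^{-j}$ for $j<J$ and $w_J=2^{1-J}$. Run (5) for $2^\ell\tau$ rounds and return
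$$\hat\pi=q_\tau+\big(q_{2^\ell\tau}-q_{2^{\ell-1}\tau}\big)/w_\ell . \tag{6}$$

> **Algorithm 2: Scaling sales targets**
>
> **Input:** $\bar z_0\in C$ and the constants of Section 4.1.
>
> **For** phase $k=1,2,\dots$, set $z_0=\bar z_{k-1}$, $\epsilon=2^{-k}$, $J=2k$, and
> $$\alpha=a\epsilon^{1/\beta},\qquad \gamma=\frac{\epsilon^{2/\beta-1}}{4L},\qquad \tau=\Big\lceil\frac{J\sigma^2}{\epsilon^2}\Big\rceil,\qquad N=\big\lceil16L\epsilon^{-2/\beta}\min\{1,\epsilon/\mu\}\big\rceil .$$
> **For** $i=0,\dots,N-1$:
> 1. Draw one level $\ell$. In alternating rounds, run (5) for the two targets $(1\pm\alpha)z_i$. Obtain $\hat\pi_\pm$ from (6).
> 2. Set $g_i=[(1+\alpha)\hat\pi_+-(1-\alpha)\hat\pi_-]/(2\alpha)$ and $z_{i+1}=\Pi_C(z_i+\gamma g_i)$.
>
> End the phase with $\bar z_k=\frac1N\sum_{i=1}^Nz_i$.
>
> **Remark:** We read $1/0=\infty$. The method does not need to know $T$.

## 4 Analysis

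Section 4.1 states the assumptions and the properties of $r_\alpha$. Sections 4.2 and 4.3 bound the regret in the two coordinate systems, and Section 4.4 gives the lower bounds. Proofs are in the appendices.

### 4.1 Assumptions and the surrogate revenue

Fix $M,L,\sigma\ge1$, $\mu\in[0,1]$, $\beta\in[1,2]$ and $a\in(0,1/2]$. Norms are Euclidean.

**Assumption 1 (Boundedness).** For every $p\in P$, we have $\|p\|\le M$ and $\|D(p)\|\le M$, and the purchase $x$ at $p$ satisfies $\mathbb E\|x-D(p)\|^2\le\sigma^2$.

**Assumption 2 (Law of demand).** $D$ is $M$-Lipschitz on $P$, and $\langle D(p)-D(p'),p'-p\rangle\ge\|p-p'\|^2/M$.

In particular, $\pi$ is well defined and $M$-Lipschitz on $D(P)$. Both $R$ and $r$ are $2M^2$-Lipschitz and bounded in absolute value by $M^2$.

**Assumption 3 (Concavity).** For all $z,z'\in Z$ and $\lambda\in(0,1)$,
$$\frac\mu2\|z-z'\|^2\le\frac{r(\lambda z'+(1-\lambda)z)-\lambda r(z')-(1-\lambda)r(z)}{\lambda(1-\lambda)}\le L\|z-z'\|^\beta .$$

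The left inequality is $\mu$-strong concavity, with $\mu=0$ allowed. The right inequality always holds for $\beta=1$ with $L=4M^2$. It holds for $\beta=2$ when $\nabla r$ is Lipschitz.

**Assumption 4 (Room to scale).** The seller knows a nonempty compact convex set $C$ such that $sC\subset Z$ whenever $|s-1|\le a$.

In price coordinates, this says that the candidate prices may be marked up or down by a fixed percentage. In demand coordinates, it says that the seller knows a range of attainable sales targets, as in [23].

Let $z^*$ maximize $r$ over $C$, and let $r^*=r(z^*)$. The regret is
$$\mathrm{Reg}_T=Tr^*-\mathbb E[\text{revenue in $T$ rounds}].$$
Throughout, $T\ge\max\{2,\sigma^2\}$, and $O(\cdot)$ hides only factors depending on $M$, $L$ and $a$. Our results are stated in terms of
$$\epsilon_T=\min\bigg\{\Big(\frac{\sigma^2}{T}\Big)^{\frac{\beta}{2\beta+2}},\ \Big(\frac{\sigma^2}{\mu T}\Big)^{\frac{\beta}{\beta+2}}\bigg\}. \tag{7}$$

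**Proposition 1.** *Suppose Assumptions 1–4 hold. Let $0<\alpha\le a$ and $b_1=LM^2+M^3$. Then (3) holds on $C$, and for all $z,z'\in C$:*

1. $\frac\mu2\|z'-z\|^2\le r_\alpha(z)+\langle G_\alpha(z),z'-z\rangle-r_\alpha(z')\le L\|z'-z\|^\beta$;
2. $|r_\alpha(z)-r(z)|\le b_1\alpha^\beta$;
3. $\frac12[r((1+\alpha)z)+r((1-\alpha)z)]\ge r(z)-b_1\alpha^\beta$.

### 4.2 Regret with revenue concave in prices

**Theorem 1.** *Suppose Assumptions 1–4 hold in price coordinates. Algorithm 1 with $\alpha=a\epsilon_T^{1/\beta}$ and the step sizes of Appendix B satisfies*
$$\mathrm{Reg}_T=O(T\epsilon_T\log T).$$
*The same bound holds against the best fixed price in $C$ when an oblivious adversary chooses the buyer's law in each round, provided each law satisfies the assumptions.*

### 4.3 Regret with revenue concave in demand

In demand coordinates we also allow any finite number of resources. Normalize each initial stock to $T$. A bundle $x$ consumes $\langle A_j,x\rangle$ of resource $j$, where $A_j\in\mathbb R^n_+$ and $\|A_j\|\le M$. We require $\langle A_j,z\rangle\le1$ for all $z\in C$. Selling stops permanently at the first order that cannot be filled. When $C$ contains the optimal fluid demand rate, $Tr^*$ is the usual fluid benchmark [12].

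**Theorem 2.** *Suppose Assumptions 1–4 hold in demand coordinates. With or without inventory constraints, Algorithm 2 satisfies*
$$\mathrm{Reg}_T=O(T\epsilon_T\log^2T).$$

**Remark.** For smooth and strongly concave revenue, the bound is $\tilde O(\sigma\sqrt T)$. The numbers of products and resources enter only through the constants of Section 4.1. For example, noise of constant size in every coordinate gives $\sigma^2=O(n)$, and hence regret $\tilde O(\sqrt{nT})$ for fixed $M,L,a,\mu$.

### 4.4 Lower bounds

**Theorem 3.** *There are absolute constants $M,L,a,c>0$ with the following property. Fix either coordinate system, any $\beta,\mu,\sigma,T$ as above, and any $n\ge1+T\epsilon_T^2/\sigma^2$. There are sets $P,C\subset\mathbb R^n_+$ such that every policy has*
$$\mathrm{Reg}_T\ge c\,T\epsilon_T$$
*on some i.i.d. population of buyers that obeys (1) and Assumptions 1–4. No inventory constraints are needed.*

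The condition on $n$ always holds if $n\ge1+\sqrt T$. When $\beta=2$ and $\mu=1$, it holds for every $n\ge2$. Theorems 1–3 therefore show that the minimax regret, uniformly over $n$, is $\tilde\Theta(T\epsilon_T)$.

The next result shows that no dimension-free bound is possible without (1).

**Theorem 4.** *Suppose purchases are only required to have mean $D(p)$, without arising from (1). For every $n\ge2$ and either coordinate system, there are $P,C\subset\mathbb R^n_+$ such that every policy has*
$$\mathrm{Reg}_T\ge\min\{T,(n-1)\sqrt T\}/2000$$
*on some instance with affine $D$ that satisfies Assumptions 1–4 with $\beta=2$, $\mu=\sigma=1$ and absolute $M,L,a$.*

## 5 Related Works

The closest regret bounds are those for nonparametric network revenue management [4, 8, 19, 20]. These works do not assume utility maximization or a known range of attainable demand rates, so Theorem 2 improves the dependence on $n$ in a more structured model. Theorem 4 shows that knowing the range is not enough by itself.

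Our use of price adjustment to induce a target comes from Roth, Ullman and Wu [23]. It was extended to random buyers in [24] for welfare maximization, where no derivative of demand is needed. Maheshwari et al. [18] treat unknown followers in general Stackelberg games with zeroth-order estimators.

In price coordinates, identity (3) is known in mechanism design, where randomly scaled prices are used to prove approximation guarantees [3, 7]. We use it to estimate gradients. Replacing implicit differentiation by value-function gradients, evaluated at an approximate inner solution, is the approach of Ye et al. [28] in bilevel optimization. Related perturbation formulas appear in [9, 26], and symmetric Jacobians are used for Stackelberg games in [15]. Those methods have access to the lower-level objective, which our seller does not. The estimator (6) follows [2, 5], and the outer-loop analysis follows [17, 22].

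The four exponents in our table are those of one-point gradient methods for bandit convex optimization [1, 11, 14, 25], where they carry factors polynomial in $n$. Hu et al. [16] proved lower bounds of this form for abstract biased gradient oracles. Theorem 3 applies to all pricing policies. It is consistent with the $\mathrm{poly}(n)\sqrt T$ regret of [6], because it lets $n$ grow with $T$. Both of our lower bounds use Assouad's method, and Theorem 4 adapts an argument of Shamir [27].

## 6 Conclusion and Future Work

When buyers maximize quasi-linear utility, nonparametric pricing needs only one exploration direction, and its dimension-free minimax regret is $\tilde\Theta(T\epsilon_T)$. We have not determined the joint dependence on $n$ and $T$ below the threshold of Theorem 3. It is also open whether Theorem 2 holds without a known range of attainable sales targets.

## A Proof of the Result in Section 4.1

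Applying (2) in both directions gives
$$|u(z')-u(z)-\langle F(z),z'-z\rangle|\le M\|z'-z\|^2 .$$
Thus $F$ gives the derivative of $u$ along every segment in $Z$. In particular, $\frac{d}{ds}u(sz)=r(sz)/s$, which proves (3). Likewise, $G_\alpha$ gives the derivative of $r_\alpha$ along every segment in $C$.

Let $s$ be uniform on $[1-\alpha,1+\alpha]$. Apply Assumption 3 to $sz$ and $sz'$, divide by $s$, and average. Since $\mathbb Es=1$ and $\mathbb Es^{\beta-1}\le1$, the function $r_\alpha$ satisfies Assumption 3 on $C$ with the same constants. Letting $\lambda\to0$ proves part 1.

For $0\le h\le\alpha$, Assumption 3 with $\lambda=1/2$ gives
$$0\le r(z)-\tfrac12[r((1+h)z)+r((1-h)z)]\le\tfrac L4(2hM)^\beta\le LM^2\alpha^\beta .$$
This proves part 3, and also $|\mathbb E\,r(sz)-r(z)|\le LM^2\alpha^\beta$. Finally, since $\mathbb E(1-s)=0$,
$$|r_\alpha(z)-\mathbb E\,r(sz)|=\big|\mathbb E\,(1-s)\langle F(sz)-F(z),z\rangle\big|\le M^3\alpha^2 .$$
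Part 2 follows. ∎

## B Proof of the Result in Section 4.2

We use the standard analysis of online gradient ascent [10, 13]. Conditionally on the past, $\mathbb Eg_t=G_\alpha(z_t)$ and
$$\mathbb E\|g_t\|^2\le\Gamma^2:=\frac{9(M^2+\sigma^2)}{4\alpha^2}.$$
Let $d_t=\mathbb E\|z_t-z^*\|^2\le4M^2$. Nonexpansiveness of the projection and Proposition 1(1) give
$$\mathbb E[r_\alpha(z^*)-r_\alpha(z_t)]\le\frac{d_t-d_{t+1}}{2\gamma_t}-\frac\mu2d_t+\frac{\gamma_t\Gamma^2}2 .$$

If the first term attains the minimum in (7), take $\gamma_t=2M/(\Gamma\sqrt T)$. The sum over $t\le T$ is then at most $2M\Gamma\sqrt T=O(T\epsilon_T)$. Otherwise take $\gamma_t=1/(\mu t)$. The sum is then at most $\Gamma^2(1+\log T)/(2\mu)=O(T\epsilon_T\log T)$.

By Proposition 1(2,3), the regret exceeds this sum by at most $3b_1T\alpha^\beta=O(T\epsilon_T)$.

For changing laws, use in round $t$ the surrogate of that round's law, and let $z^*$ be the best fixed price. Every step is unchanged. ∎

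## C Proof of the Result in Section 4.3

Let $S=M^2(\sigma^2+4M^2)\le5M^4\sigma^2$ and $\epsilon_k=2^{-k}$. Define
$$H(\epsilon)=\sigma^2\epsilon^{-2-2/\beta}\min\{1,\epsilon/\mu\}.$$
The function $H$ is decreasing, and (7) gives
$$H(\epsilon_T)=T,\qquad \sigma/\sqrt T\le\epsilon_T\le1. \tag{8}$$
We first let the algorithm run indefinitely, ignoring inventories.

### C.1 Technical Lemmas

**Lemma 1.** *For $y\in Z$, the iterates of (5) satisfy $\mathbb E\|q_i-\pi(y)\|^2\le S/i$.*

**Lemma 2.** *Conditionally on the history before step $i$ of a phase,*
$$\|\mathbb Eg_i-G_\alpha(z_i)\|^2\le\frac{S}{\alpha^22^J\tau},\qquad \mathbb E\|g_i-G_\alpha(z_i)\|^2\le\frac{14JS}{\alpha^2\tau}.$$
*The step lasts $2(J+1)\tau$ rounds in expectation. If $y_t$ denotes the target in round $t$, the expected sum of $\|p_t-\pi(y_t)\|$ over the step is at most $20\sqrt{S\tau}$.*

**Lemma 3.** *Let $\Delta_0=r^*-r(\bar z_0)$. For phase $k\ge1$, let $\Delta_k=\frac1N\sum_{i=1}^N\mathbb E[r^*-r(z_i)]$. Then $\mathbb E[r^*-r(\bar z_k)]\le\Delta_k=O(\epsilon_k)$.*

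### C.2 Proof of Theorem 2

**Revenue.** Let $z(t)$ and $\alpha(t)$ be the outer iterate and the scale in round $t$. Since $R(\pi(y_t))=r(y_t)$,
$$R(p_t)\ge r(y_t)-2M^2\|p_t-\pi(y_t)\| .$$
The rounds come in pairs with targets $(1\pm\alpha)z$, and a final unpaired round has $r^*-r(y_t)\le2M^2$. Proposition 1(3) therefore gives $\mathrm{Reg}_T\le2M^2+\mathcal E$, where
$$\mathcal E=\mathbb E\sum_{t\le T}\Big[r^*-r(z(t))+b_1\alpha(t)^\beta+2M^2\|p_t-\pi(y_t)\|\Big].$$

Let $K\ge1$ be the first index with $\epsilon_K\le\epsilon_T$. Then $\epsilon_K\ge\epsilon_T/2$ and $K=O(\log T)$. Phase $K$ always lasts at least $N\tau\ge H(\epsilon_K)\ge T$ rounds. All summands of $\mathcal E$ are nonnegative, so we may extend the sum to the end of phase $K$.

By Lemmas 2 and 3, phase $k$ contributes at most
$$2(J+1)\tau\big(\Delta_{k-1}+N\Delta_k+Nb_1\epsilon_k\big)+40M^2N\sqrt{S\tau}=O(kN\tau\epsilon_k)=O\big(k^2\epsilon_kH(\epsilon_k)\big).$$
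The first estimate uses $\sigma\le\epsilon_k\sqrt\tau$. The second uses the fact that the arguments of the ceilings defining $N$ and $\tau$ are at least 1.

When $\epsilon$ is halved, $\epsilon H(\epsilon)$ grows by a factor between 2 and 8. Summing over $k\le K$ and using (8) gives
$$\mathcal E=O(T\epsilon_T\log^2T).$$

**Inventories.** Let $Y=\max_{s\le T}\|\sum_{t\le s}(x_t-z(t))\|$, and decompose
$$x_t-z(t)=[x_t-D(p_t)]+[D(p_t)-y_t]+[y_t-z(t)].$$
The first terms are martingale differences. By Doob's inequality, they contribute at most $2\sigma\sqrt T$ to $\mathbb EY$. The second terms have norm at most $M\|p_t-\pi(y_t)\|$. The third terms cancel in pairs. By (8),
$$\mathbb EY\le2\sigma\sqrt T+\mathcal E+M=O(T\epsilon_T\log^2T).$$

Let $t_0$ be the first round whose order cannot be filled. If $t_0\le T$, then for some resource $j$,
$$T<\Big\langle A_j,\sum_{t\le t_0}x_t\Big\rangle\le t_0+MY .$$
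The payment lost in round $t_0$ is at most $M\|x_{t_0}\|\le M(M+2Y)$. The event $\{t>t_0\}$ is determined before round $t$, so the expected payments lost afterwards total at most $M^2\,\mathbb E(T-t_0)_+\le M^3\,\mathbb EY$. Stopping thus adds $O(1+\mathbb EY)$ to the regret. ∎

### C.3 Proofs of Technical Lemmas

**Proof of Lemma 1.** Let $e_i=\mathbb E\|q_i-\pi(y)\|^2$. We have $\mathbb E\|x_i-y\|^2\le\sigma^2+4M^2$. Expanding the square in (5) and using Assumption 2 gives
$$e_{i+1}\le\frac{i-1}{i+1}\,e_i+\frac S{(i+1)^2}.$$
Since $e_1\le4M^2\le S$ and $\frac{i-1}i+\frac1{i+1}\le1$, the claim follows by induction. ∎

**Proof of Lemma 2.** Consider one run with target $y$. The level is independent of the buyers, so (6) telescopes in expectation to $\mathbb E\hat\pi=\mathbb Eq_{2^J\tau}$. By Lemma 1, its squared bias is at most $S/(2^J\tau)$.

Lemma 1 also gives $\mathbb E\|q_{2^j\tau}-q_{2^{j-1}\tau}\|^2\le6S/(2^j\tau)$. Since $w_j\ge2^{-j}$,
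$$\mathbb E\|\hat\pi-\pi(y)\|^2\le\frac{2S}\tau+2\sum_{j=1}^J\frac{6S}{w_j2^j\tau}\le\frac{14JS}\tau .$$
The vector $\alpha(g_i-G_\alpha(z_i))$ is a convex combination of the two runs' errors, one of them negated. This proves the two displayed bounds of the lemma.

One run has expected length $\sum_jw_j2^j\tau=(J+1)\tau$. Its expected total price error is at most $\sum_jw_j\cdot2\sqrt{S2^j\tau}\le10\sqrt{S\tau}$. ∎

**Proof of Lemma 3.** The first inequality is concavity. Fix a phase and write $\epsilon=\epsilon_k$. Considering $d\le\epsilon^{1/\beta}$ and $d>\epsilon^{1/\beta}$ separately shows that, for all $d\ge0$,
$$Ld^\beta\le L\epsilon+d^2/(4\gamma).$$
Let $d=\|z_{i+1}-z_i\|$ and $e=g_i-G_\alpha(z_i)$. The two sides of Proposition 1(1) give
$$r_\alpha(z^*)-r_\alpha(z_{i+1})\le\langle g_i-e,z^*-z_{i+1}\rangle+L\epsilon+\frac{d^2}{4\gamma}.$$
The projection inequality and Young's inequality give, respectively,
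$$\langle g_i,z^*-z_{i+1}\rangle\le\frac{\|z_i-z^*\|^2-\|z_{i+1}-z^*\|^2-d^2}{2\gamma},$$
$$-\langle e,z^*-z_{i+1}\rangle\le-\langle e,z^*-z_i\rangle+\gamma\|e\|^2+\frac{d^2}{4\gamma}.$$
When these are combined, the $d^2$ terms cancel.

By Lemma 2 and the choice of parameters, conditionally on the past,
$$\gamma\,\mathbb E\|e\|^2\le18M^4\epsilon/a^2,\qquad \|\mathbb Ee\|\le3M^2\epsilon^{2-1/\beta}/a\le3M^2\epsilon/a .$$
Average over $i$, use $\|z^*-z_i\|\le2M$, and apply Proposition 1(2). For some $b_2=O(1)$, this yields
$$\Delta_k\le\frac{\mathbb E\|\bar z_{k-1}-z^*\|^2}{2\gamma N}+b_2\epsilon .$$

We have $1/(2\gamma N)\le\max\{\epsilon,\mu\}/8$. Strong concavity gives $\mu\,\mathbb E\|\bar z_{k-1}-z^*\|^2\le2\Delta_{k-1}$. Hence
$$\Delta_k\le\Delta_{k-1}/4+(M^2/2+b_2)\epsilon_k .$$
Since $\Delta_0\le2M^2$, induction gives $\Delta_k\le(2M^2+2b_2)\epsilon_k$. ∎

## D Proof of the Results in Section 4.4

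Let $m=n-1$, and write $\operatorname{avg}_i$ for the average over $i=1,\dots,m$. In this appendix, the tuple $(z_0,\dots,z_m)$ represents the vector $(z_0,z_1/\sqrt m,\dots,z_m/\sqrt m)$, for both prices and bundles. Thus
$$\langle z,z'\rangle=z_0z_0'+\operatorname{avg}_iz_iz_i' .$$
The norm $\|\cdot\|_\infty$, the all-ones tuple $\mathbf 1$, and the boxes $Q(\delta)=[1-\delta,1+\delta]^n$ refer to these coordinates. All hidden constants are absolute.

### D.1 Construction and Technical Lemmas

We choose small absolute constants $d,c_1,c_2,c_0\in(0,1)$, in that order, with $d\le1/18$ and $c_2\le d/250$. Set
$$\epsilon=c_0\epsilon_T,\qquad \nu=\max\{\mu,\epsilon\},\qquad \omega=\epsilon^{1/\beta},\qquad \rho=\sqrt{\epsilon/\nu}.$$
Then $\epsilon\le\omega\le\sqrt\epsilon\le\rho\le1$.

For $b\in\{-1,0,1\}$ and $(s,y)\in[1-d,1+d]^2$, define
$$\psi_b(s,y)=4s-s^2+\frac{2y}s-\frac{y^2}{2s^2}-\nu(y-s)^2-c_1\epsilon\int_1^s\log\cosh\Big(\frac{w-1}\omega\Big)\frac{dw}w+c_2b\,\varphi(s,y),$$
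$$\varphi(s,y)=\epsilon\omega\tanh\Big(\frac{s-1}\omega\Big)\tanh\Big(\frac{y/s-1}\rho\Big).$$
The terms depending only on $y/s$ make demand well conditioned without affecting revenue. The integral creates a narrow ridge in revenue, and $\varphi$ hides a sign on that ridge.

**Lemma 4.** *For suitable $d,c_1,c_2$, the following hold on the square.*

1. *$\nabla\psi_b(1,1)=(1,1)$ and $-6I\preceq\nabla^2\psi_b\preceq-I/2$.*
2. *$|\partial_s\varphi|=O(\epsilon)$ and $|\partial_y\varphi|=O(\epsilon\omega/\rho)$.*
3. *Let $e=(s-1)/\omega$ and $f=(y-s)/\rho$. The function $\chi_b=s\,\partial_s\psi_b+y\,\partial_y\psi_b$ equals*
$$\chi_b=2-2(s-1)^2-\epsilon\big[2f^2+c_1\log\cosh e-c_2b\operatorname{sech}^2(e)\,s\tanh(f/s)\big]. \tag{9}$$
*It satisfies the inequalities of Assumption 3 with parameters $\nu$, $\beta$ and an absolute $L$.*

For $\theta\in\{-1,0,1\}^m$ and $z\in Q(d)$, let $u^\theta(z)=\operatorname{avg}_i\psi_{\theta_i}(z_0,z_i)$. Its gradient $F^\theta$ has coordinates
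$$F^\theta_0=\operatorname{avg}_i\partial_s\psi_{\theta_i}(z_0,z_i),\qquad F^\theta_i=\partial_y\psi_{\theta_i}(z_0,z_i).$$
Hence $r^\theta(z):=\langle z,F^\theta(z)\rangle=\operatorname{avg}_i\chi_{\theta_i}(z_0,z_i)$.

Take $Z=Q(d/360)$, $C=Q(d/1000)$ and $a=d/1000$. Define a base buyer as follows.

* In price coordinates, $P=Z$, $X=Q(1/2)$ and $V(x)=\min_{z\in Q(d)}\{\langle z,x\rangle-u^\theta(z)\}$.
* In demand coordinates, $P=Q(d/40)$, $X=Q(d)$ and $V=u^\theta$.

Let $D^\theta(p)$ be this buyer's best response. Put $z^\theta(p)=p$ in price coordinates and $z^\theta(p)=D^\theta(p)$ in demand coordinates.

To obtain a random population, let $\kappa=\min\{1,5/\sigma^2\}$. Let $\xi$ have independent coordinates with density $4\cos^2(2\pi w)$ on $[-1/4,1/4]$. With probability $\kappa$, the buyer has choice set $(X+\xi)/\kappa$ and valuation $V(\kappa x-\xi)/\kappa$, and therefore purchases $(D^\theta(p)+\xi)/\kappa$. Otherwise the choice set is $\{0\}$. These buyers obey (1), purchase nonnegative bundles, and have mean demand $D^\theta$.

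**Lemma 5.** *In both coordinate systems, these populations satisfy Assumptions 1–4 with absolute $M,L,a$. The mean revenue at any $p\in P$ is $r^\theta(z^\theta(p))$. Moreover,*
$$\|z^\theta(p)-z^0(p)\|_\infty=O(\epsilon),$$
*where the superscript $0$ refers to $\theta=0$. If $\theta$ and $\theta'$ differ in one coordinate, then*
$$m\|D^\theta(p)-D^{\theta'}(p)\|^2=O(\epsilon^2/m+\epsilon\nu\omega^2).$$

### D.2 Proof of Theorem 3

Draw $\theta$ uniformly from $\{-1,1\}^m$.

**The signs cannot be learned.** Write $\mathrm{Hel}^2(P_1,P_2)=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$. The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has squared $L_2$ norm $4\pi^2$. Shifting one coordinate by $h$ therefore gives $\mathrm{Hel}^2\le4\pi^2h^2$.

Squared Hellinger distance is subadditive over products. For $\theta,\theta'$ differing in one coordinate, the laws of one purchase at any price thus satisfy
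$$\mathrm{Hel}^2\le4\pi^2\kappa m\|D^\theta(p)-D^{\theta'}(p)\|^2=O\Big(\frac{\epsilon^2/m+\epsilon\nu\omega^2}{\sigma^2}\Big)=O\Big(\frac{c_0^2}T\Big).$$
The last step uses $m\ge T\epsilon_T^2/\sigma^2$ and $\epsilon\nu\omega^2=\sigma^2/H(\epsilon)\le c_0^2\sigma^2/T$.

This bound is uniform in $p$. Integrating out the rounds from last to first shows that the two laws of the adaptive transcript have Hellinger affinity at least $(1-O(c_0^2/T))^T$. For small $c_0$, their total variation distance is therefore at most $1/2$. Every guess of $\theta_i$ from the transcript is then wrong with probability at least $1/4$.

**Wrong signs lose revenue.** Fix a round $t$. Let $z=z^\theta(p_t)$ and $f_i=(z_i-z_0)/\rho$. By (9),
$$r^\theta(z)\le2+\epsilon\operatorname{avg}_i\big[c_2(\theta_if_i)_+-2f_i^2\big].$$
Each bracket is at most $c_2^2/8$.

The point $\hat z=z^0(p_t)$ is a function of the transcript. Guess $\theta_i$ by the sign of $\hat z_i-\hat z_0$. If the guess is wrong, Lemma 5 gives $\theta_if_i\le O(\epsilon/\rho)=O(\sqrt{c_0})$, which is at most $c_2/100$ for small $c_0$. The bracket is then at most $c_2^2/100$. Consequently,
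$$\mathbb E\,r^\theta(z)\le2+\epsilon c_2^2\Big(\frac34\cdot\frac18+\frac14\cdot\frac1{100}\Big)\le2+0.1\,\epsilon c_2^2 .$$

On the other hand, the point with $z_0=1$ and $z_i=1+\theta_i\rho c_2/4$ belongs to $C$. Hence
$$r^*\ge2+\epsilon\big[c_2\tanh(c_2/4)-c_2^2/8\big]\ge2+0.11\,\epsilon c_2^2 .$$
The regret averaged over $\theta$ is at least $T\epsilon c_2^2/100$, which proves the theorem. ∎

### D.3 Proof of Theorem 4

Let $\delta^2=\min\{1,m/\sqrt T\}/100$, $P=Q(1/4)$, $C=Q(1/12)$ and $a=1/12$. For $\theta\in\{-1,1\}^m$ and $h=p-\mathbf 1$, define
$$D_0(p)=1-h_0+\delta\operatorname{avg}_i\theta_ih_i,\qquad D_i(p)=1-h_i\quad(i\ge1).$$
The purchase of product 0 lies in $\{0,2\}$ and has mean $D_0(p)$. The other purchases are noiseless.

We can write $D(p)=\mathbf 1-(I-E)h$, where $\|E\|=\delta\le0.1$ and $E^2=0$. The inverse of $I-E$ is $I+E$, so $Q(1/5)\subset D(P)$. We take $Z=Q(1/5)$ in demand coordinates. The revenue Hessians in the two coordinate systems are $-2I\pm(E+E^\top)$. Assumptions 1–4 therefore hold with $M=3$, $L=2$, $\beta=2$ and $\mu=\sigma=1$.

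The price with $h_0=0$ and $h_i=\delta\theta_i/2$ earns $2+\delta^2/4$. Both this price and its demand lie in $C$. For a general price, let $U=\operatorname{avg}_ih_i^2$ and $v=\operatorname{avg}_i\theta_ih_i$. Since $v^2\le U$,
$$R(p)=2-h_0^2-U+\delta(1+h_0)v\le2-0.99\,U+\delta v .$$
The regret of one round is thus at least $\operatorname{avg}_iB_i$, where
$$B_i=\delta^2/4+0.99\,h_i^2-\delta\theta_ih_i .$$
Completing squares gives $B_i\ge(h_i^2-\delta^2)/2$ and $B_i\ge-\delta^2/300$. Also, $B_i\ge\delta^2/4$ when $\theta_ih_i\le0$.

Draw $\theta$ uniformly and let $\bar U=\mathbb E\sum_tU_t$. If $\bar U\ge2T\delta^2$, the first bound on $B_i$ gives regret at least $T\delta^2/2$.

Suppose instead that $\bar U<2T\delta^2$. Flipping $\theta_i$ changes a Bernoulli parameter in $[0.36,0.64]$ by $\delta|h_i|/m$, so the one-round KL divergence is at most $5\delta^2h_i^2/m^2$. By the chain rule, the transcript divergence averaged over $i$ and $\theta$ is at most
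$$5\delta^2\bar U/m^2\le10T\delta^4/m^2\le10^{-3}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. In every round, therefore, $\operatorname{avg}_i\Pr(\theta_ih_i\le0)\ge1/4$. The regret is at least $T\delta^2(1/16-1/300)\ge T\delta^2/20$. ∎

### D.4 Proofs of Technical Lemmas

**Proof of Lemma 4.** Since $\omega\le\rho\le1$, direct differentiation gives part 2 and $\|\nabla^2\varphi\|=O(\epsilon/\omega)=O(1)$. The integral term of $\psi_b$ has Hessian $O(c_1\epsilon/\omega)=O(c_1)$. Both this term and $\varphi$ have zero gradient at $(1,1)$.

At $(1,1)$, the remaining terms have gradient $(1,1)$ and Hessian
$$-I-2\nu\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
whose eigenvalues lie in $[-5,-1]$. Taking $d$ small, and then $c_1$ and $c_2$ small, proves part 1.

The operator $s\partial_s+y\partial_y$ annihilates functions of $y/s$, and (9) follows by direct calculation.

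The change of variables from $(s,y)$ to $(e,f)$ is affine, with $s=1+\omega e$. The function $s\tanh(f/s)$ and its first two derivatives in $(e,f)$ are bounded, because the derivatives of $\tanh$ decay exponentially. The first two derivatives of $\operatorname{sech}^2e$ are $O(\operatorname{sech}^2e)$. Hence the Hessian in $(e,f)$ of $\operatorname{sech}^2(e)\,s\tanh(f/s)$ has norm $O(\operatorname{sech}^2e)$.

The Hessian of $f^2+c_1\log\cosh e$ is at least $c_1\operatorname{sech}^2(e)\,I$. For $c_2$ small relative to $c_1$, the bracket in (9) minus $f^2$ is therefore convex. Since $\epsilon f^2=\nu(y-s)^2$, the second derivative of $-\chi_b$ in a direction $(\dot s,\dot y)$ is at least
$$4\dot s^2+2\nu(\dot y-\dot s)^2\ge\nu(\dot s^2+\dot y^2).$$
This is the left inequality of Assumption 3.

For the right inequality, take two points at distance $l\le1$. The quadratic terms of (9) contribute $O(l^2)$. The other terms have gradient $O(\epsilon/\omega)$ and Hessian $O(\epsilon/\omega^2)$ in $(s,y)$. They contribute
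$$O\big(\epsilon\min\{l/\omega,\,l^2/\omega^2\}\big)\le O\big(\epsilon(l/\omega)^\beta\big)=O(l^\beta).\qquad∎$$

**Proof of Lemma 5.** By Lemma 4(1), $u^\theta$ is $\frac12$-strongly concave, $F^\theta$ is 6-Lipschitz, and
$$\|F^\theta(z)-\mathbf 1\|_\infty\le9\|z-\mathbf 1\|_\infty . \tag{10}$$

*Price coordinates.* We have $V(x)-\langle p,x\rangle\le-u^\theta(p)$. Since $p$ is interior to $Q(d)$, equality holds exactly when $x=F^\theta(p)$. This point lies in $X$ by (10), so $D^\theta=F^\theta$ on $P$.

*Demand coordinates.* Let $z=D^\theta(p)$. Strong concavity and $D^\theta(\mathbf 1)=\mathbf 1$ give
$$|z_0-1|\le2\|p-\mathbf 1\|\le3\|p-\mathbf 1\|_\infty .$$
Each $z_i$ maximizes $\psi_{\theta_i}(z_0,y)-p_iy$ over $y\in[1-d,1+d]$. Therefore
$$|z_i-1|\le2\big(6|z_0-1|+|p_i-1|\big)\le38\|p-\mathbf 1\|_\infty<d .$$
So $z$ is interior and $F^\theta(z)=p$. Conversely, (10) gives $F^\theta(Z)\subset P$. Thus $Z\subset D^\theta(P)$, and the inverse demand is $F^\theta$.

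*The assumptions.* In both cases the revenue formula follows, and Assumption 2 holds with $M=72$. Prices and mean demands lie in $Q(1/2)$, so their squared norms are at most $9/2$. The variance of a purchase is
$$(1/\kappa-1)\|D^\theta(p)\|^2+\mathbb E\|\xi\|^2/\kappa\le\sigma^2,$$
because $\mathbb E\|\xi\|^2\le1/8$. This gives Assumption 1. Assumption 3 follows by averaging Lemma 4(3) over $i$ and using $\operatorname{avg}_il_i^\beta\le(\operatorname{avg}_il_i^2)^{\beta/2}$. Assumption 4 follows from the choice of boxes.

*Neighboring instances.* Suppose $\theta$ and $\theta'$ differ only in coordinate $i$. Then $F^\theta-F^{\theta'}$ is nonzero only in coordinates $0$ and $i$. By Lemma 4(2), these have size $O(\epsilon/m)$ and $O(\epsilon\omega/\rho)$, respectively. Hence, on $Q(d)$,
$$m\|F^\theta-F^{\theta'}\|^2=O(\epsilon^2/m+\epsilon\nu\omega^2).$$
This is the required bound in price coordinates. In demand coordinates, it follows from the consequence of strong concavity
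$$\|D^\theta(p)-D^{\theta'}(p)\|\le2\sup_z\|F^\theta(z)-F^{\theta'}(z)\|, \tag{11}$$
which holds for any $\theta$ and $\theta'$.

*Comparison with $\theta=0$.* In price coordinates, $z^\theta(p)=z^0(p)$. In demand coordinates, write $z=z^\theta(p)$ and $\hat z=z^0(p)$. Lemma 4(2) and (11) give $|z_0-\hat z_0|=O(\epsilon)$. For $i\ge1$, we have
$$\partial_y\psi_{\theta_i}(z_0,z_i)=p_i=\partial_y\psi_0(\hat z_0,\hat z_i).$$
Lemma 4(1,2) then gives $|z_i-\hat z_i|\le2\big(6|z_0-\hat z_0|+O(\epsilon)\big)=O(\epsilon)$. ∎
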